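\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{times,fullpage,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{fact}[lem]{Fact}
\newtheorem{assumption}[lem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\npriv}{n_{\sf priv}}
\newcommand{\npub}{n_{\sf pub}}
\newcommand{\dpriv}{D_{\sf priv}}
\newcommand{\dpub}{D_{\sf pub}}
\newcommand{\tpriv}{\theta_{\sf priv}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{A Short Analysis of Public Data-Assisted Mirror Descent\\
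for Private Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Amid et al.\ (ICML
2022), which bounds the excess population risk of public data-assisted
differentially private mirror descent (PDA-DPMD) in linear regression. We track
the distance from the iterates to the population minimizer. Expanding one square
gives a scalar recursion for this distance, and the private sample enters through
one variance calculation. No Gaussian width, general mirror descent theorem, or
stability argument is needed.

The proof also gives a sharper bound for the same algorithm. The spectral factor
in the privacy term becomes the trace of the inverse Hessian, the statistical term
becomes the dimension divided by the number of private samples, and the hidden
logarithms disappear.
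\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient methods for learning with differential privacy (DP)~\cite{DMNS,BST14}
usually add isotropic noise, whatever the shape of the loss. Amid et
al.~\cite{Amid22} proposed to take that shape from a small public sample. Their
algorithm, PDA-DPMD, feeds noisy private gradients to mirror descent, with the
public loss as the mirror map. Their main theorem (Theorem~4.2 in the arXiv
version) bounds its excess population risk for linear regression.

In this paper, we reprove that theorem. \emph{We analyze PDA-DPMD as projected
gradient descent on the population loss, with inexact gradients, in the norm given
by the public Hessian.} Neither the excess empirical risk nor the shape of the
constraint set then plays any role.

\mypar{The Original Analysis} The only earlier proof we know of is the one
in~\cite{Amid22}. It shows that the public and private Hessians both concentrate,
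and that the constraint set contains the population minimizer. It then
(i)~sandwiches the constraint set between two ellipsoids, (ii)~computes the strong
convexity of the mirror map in the resulting Minkowski norm, (iii)~bounds a
Gaussian width, (iv)~shows that the private loss is strongly convex relative to the
mirror map, (v)~follows the private mirror descent analysis of Talwar, Thakurta and
Zhang~\cite{TTZ14} to bound the empirical risk, and (vi)~passes to the population
risk by uniform stability. We keep three preliminary observations
from~\cite{Amid22}, and prove them again: the public Hessian concentrates, the
minimizer is feasible, and no gradient is clipped. Steps (i)--(vi) and the spectral
bound on the private Hessian are not used.

\mypar{Sources of the Technique} Our ingredients are standard. The distance
recursion with step sizes of order $1/t$ is classical in stochastic
approximation~\cite{NJLS09,RSS12,LSB12}. Li et al.~\cite{LZRS22} use such a
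recursion in a norm estimated from public data, for a private method that applies a
diagonal preconditioner before adding noise. Comparing empirical gradients
uniformly with population gradients is an established route to
generalization~\cite{BWY17,FSS18}. Closest to our use of it is the work of
Stankewitz, M\"ucke and Rosasco~\cite{SMR21}, who treat learning as inexact
optimization of the population loss. Absorbing a gradient error by completing a
square is familiar from the analysis of biased SGD~\cite{AS20}. Our contribution is
to show that these ideas suffice for the theorem of~\cite{Amid22}, once one notices
that its spectral factor always dominates the trace of the inverse Hessian.

\mypar{Other Work on Private Linear Regression} Varshney et al.~\cite{VTJ22}
analyze DP-SGD with adaptive clipping. Brown et al.~\cite{Brown24} analyze private
gradient descent without projections, by solving its linear recurrence. Cao and
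Zhang~\cite{CZ25} whiten the data with a public second-moment matrix before
perturbing sufficient statistics, and Lev et al.~\cite{Lev26} use iterative Hessian
mixing. These results concern algorithms other than PDA-DPMD.

\subsection{Problem Formulation}

A sample $d=(x,y)\in\R^p\times\R$ has loss
$\ell(\theta;d)=\frac12(y-\ip{x}{\theta})^2$. We are given $\npub$ public samples
$\dpub$ and $\npriv$ private samples $\dpriv$, all drawn independently from one
distribution $\tau$. Let $\theta^*$ minimize
$\calL(\theta)=\E_{d\sim\tau}[\ell(\theta;d)]$ over $\R^p$. Let $H=\E[xx^\top]$ be
the Hessian of $\calL$, with eigenvalues $\lambda_1,\dots,\lambda_p>0$. Writing
$\norm{v}_M^2=v^\top Mv$, we have
\begin{equation}\label{eq:pop}
\nabla\calL(\theta)=H(\theta-\theta^*),\qquad
\calL(\theta)-\calL(\theta^*)=\tfrac12\norm{\theta-\theta^*}_H^2 .
\end{equation}
The goal is to make this excess risk small, subject to DP for $\dpriv$.

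\subsection{Our Contributions}

\mypar{A Short Proof} We prove the theorem of~\cite{Amid22} for the same algorithm,
including its constraint set, noise level and averaged output. The utility proof
consists of two short lemmas and an induction. We quote only the vector Hoeffding
and matrix Chernoff inequalities, counterparts of which the original proof also
quotes.

\mypar{A Sharper Bound} The excess risk we obtain is
\[
O\left(\frac{\tr(H^{-1})\log(1/\delta)}{\epsilon^2\npriv^2}
+\frac{p}{\npriv}+\delta\right).
\]
The first two terms are at most the corresponding terms in~\cite{Amid22}. The last
one accounts for a failure event, which~\cite{Amid22} discard by taking $\delta$ to
be negligible. Our step sizes and number of iterations do not depend on $H$.

\subsection{Organization}

Section~\ref{sec:back} collects definitions and the two quoted inequalities.
Section~\ref{sec:alg} recalls the algorithm and checks its privacy.
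Section~\ref{sec:linreg} states and proves the main theorem.
Appendix~\ref{sec:notation} lists the notation.

\section{Background}
\label{sec:back}

\mypar{Differential Privacy} An algorithm $M$ is $(\epsilon,\delta)$-DP if
$\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$ for every measurable $S$,
whenever $D'$ is obtained from $D$ by adding or removing one record. As
in~\cite{Amid22}, the normalizing constant $\npriv$ is an input parameter of the
algorithm. It is held fixed in this comparison.

\mypar{Quadratic Mirror Maps} The Bregman divergence of $\Psi$ is
$B_\Psi(\theta,\theta')=\Psi(\theta)-\Psi(\theta')
-\ip{\nabla\Psi(\theta')}{\theta-\theta'}$. If $\Psi$ is quadratic with Hessian
$A\succ0$, this equals $\frac12\norm{\theta-\theta'}_A^2$, and hence
\begin{equation}\label{eq:proj}
\argmin_{\theta\in\calC}\big[\ip{v}{\theta}+B_\Psi(\theta,\theta')\big]
=\argmin_{\theta\in\calC}\norm{\theta-(\theta'-A^{-1}v)}_A .
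\end{equation}
For closed convex $\calC$, the right side is a projection in an inner product
norm. It therefore does not increase the $A$-distance to any point of $\calC$.

\mypar{Concentration} We use each of the following facts once.

\begin{fact}[Vector Hoeffding {\cite[Theorem 3.5]{Pinelis94}}]\label{fact:vec}
If $v_1,\dots,v_m\in\R^p$ are independent, have mean zero, and satisfy
$\norm{v_i}_2\le1$, then $\Pr[\norm{\frac1m\sum_iv_i}_2\ge s]\le2e^{-ms^2/2}$ for
all $s>0$.
\end{fact}

\begin{fact}[Matrix Chernoff {\cite[Theorem 1.1]{Tropp12}}]\label{fact:mat}
If $X_1,\dots,X_m$ are independent symmetric $p\times p$ matrices with $\E X_i=I$
and $0\preceq X_i\preceq RI$, then
$\frac12I\preceq\frac1m\sum_iX_i\preceq2I$ with probability at least
$1-2pe^{-m/(8R)}$.
\end{fact}

\section{Algorithm Description}
\label{sec:alg}

Algorithm~\ref{alg:md} is the method of~\cite{Amid22}. Here
${\sf clip}(v,L)=v\cdot\min\{1,L/\norm{v}_2\}$, and the compact convex set $\calC$
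may depend on the public data. Ties in a minimization are broken by a fixed
measurable rule.

\begin{algorithm}[ht]
\caption{PDA-DPMD~\cite{Amid22}}
\label{alg:md}
\textbf{Input:} datasets $\dpub,\dpriv$, sizes $\npub,\npriv$, privacy parameters
$(\epsilon,\delta)$, step sizes $\eta_0,\dots,\eta_{T-1}\ge0$, constraint set
$\calC$, clipping norm $L$
\begin{algorithmic}[1]
\State $\Psi(\theta):=\frac1{\npub}\sum_{d\in\dpub}\ell(\theta;d)$
\State $\theta_0\gets\argmin_{\theta\in\calC}\Psi(\theta)$, \quad
$\sigma^2\gets 8L^2T\log(1/\delta)/(\epsilon\npriv)^2$
\For{$t=0,\dots,T-1$}
\State $g_t\gets g(\theta_t)$, where
$g(\theta):=\frac1{\npriv}\sum_{d\in\dpriv}{\sf clip}(\nabla\ell(\theta;d),L)$
\State $\theta_{t+1}\gets\argmin_{\theta\in\calC}
[\eta_t\ip{g_t+b_t}{\theta}+B_\Psi(\theta,\theta_t)]$, with fresh noise
$b_t\sim\mathcal N(0,\sigma^2I)$
\EndFor
\State \Return $\tpriv:=\frac1T\sum_{t=1}^T\theta_t$
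\end{algorithmic}
\end{algorithm}

Privacy follows from the usual composition argument for Gaussian noise (see,
e.g.,~\cite{BS16}), which we include for completeness.

\begin{thm}\label{thm:priv}
If $\epsilon\le8\log(1/\delta)$, then Algorithm~\ref{alg:md} is
$(\epsilon,\delta)$-DP for $\dpriv$. The same holds with any larger $\sigma$.
\end{thm}
\begin{proof}
Given $\dpub$, the output is a function of the sequence $(g_t+b_t)_{t<T}$. Run the
algorithm on $D$, and let $\Delta_t$ be $g(\theta_t)$ computed on $D$ minus
$g(\theta_t)$ computed on a neighbor $D'$. Then $\norm{\Delta_t}_2\le L/\npriv$,
and the log-likelihood ratio of the sequence is
\[
\sum_t\frac{\ip{b_t}{\Delta_t}}{\sigma^2}
+\sum_t\frac{\norm{\Delta_t}_2^2}{2\sigma^2}.
\]
Put $\nu=TL^2/(\npriv\sigma)^2\le\epsilon^2/(8\log(1/\delta))\le\epsilon$. The
second sum is at most $\nu/2\le\epsilon/2$. Since $\Delta_t$ is determined before
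$b_t$ is drawn, the first sum has moment generating function at most
$e^{\alpha^2\nu/2}$ at each $\alpha$. It thus exceeds $\epsilon/2$ with probability
at most $e^{-\epsilon^2/(8\nu)}\le\delta$. Outside this event the likelihood ratio
is at most $e^\epsilon$.
\end{proof}

\section{Case Study: Linear Regression}
\label{sec:linreg}

\mypar{Problem setup} We work under the assumption of~\cite{Amid22}, with the
constant in the public sample size made explicit. Throughout, $\epsilon>0$ and
$0<\delta\le1/e$.

\begin{assumption}\label{ass}
The ball $\calC_0=\{\theta:\norm{\theta}_2\le r\}$, with $r=O(1)$, contains
$\theta^*$. Every sample satisfies $\norm{x}_2\le1$ and
$|y-\ip{x}{\theta^*}|\le1$. The sample sizes satisfy
$\npriv\ge\npub\ge8\log(2p/\delta)/\lmin$.
\end{assumption}

Fix any constants $L\ge1+2r$ and $c\ge2$, and take
\[
\calC=\left\{\theta\in\calC_0:
\norm{\nabla\Psi(\theta)}_2\le c\sqrt{\log(1/\delta)/\npub}\right\}.
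\]
This set is compact and convex, because $\nabla\Psi$ is affine. If it is empty, we
use $\calC_0$ instead, so that the algorithm is always defined.

\mypar{Excess population risk guarantees} Inequality~\eqref{eq:orig} below is the
bound of~\cite{Amid22}, without its hidden logarithms.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, with $L$ and $\calC$ as above, there are $T$ and
$(\eta_t)$ for which Algorithm~\ref{alg:md} is $(\epsilon,\delta)$-DP and
\begin{equation}\label{eq:main}
\E[\calL(\tpriv)-\calL(\theta^*)]
=O\left(\frac{\tr(H^{-1})\log(1/\delta)}{\epsilon^2\npriv^2}
+\frac p{\npriv}+\delta\right).
\end{equation}
The expectation is over both datasets and the noise. In particular, let
\[
\chi=\max\left\{\frac1{\lmin},\,\lmax\npub\right\}\cdot
\sum_i\min\left\{1,\frac{\log(1/\delta)}{\lambda_i^2\npub}\right\}.
\]
If $\delta$ is negligible, or merely $\delta=O(1/(\lmin\npriv))$, then
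\begin{equation}\label{eq:orig}
\E[\calL(\tpriv)-\calL(\theta^*)]
=O\left(\frac{\chi\log(1/\delta)}{\epsilon^2\npriv^2}
+\frac1{\lmin\npriv}\right).
\end{equation}
\end{thm}

The customary requirement $\delta\le1/\npriv$ implies our conditions on $\delta$.
In~\cite{Amid22}, negligibility of $\delta$ is invoked in the proof and left
implicit in the statement. Some such condition is necessary for~\eqref{eq:orig}. To
see this, take $p=r=1$, $x=1$ and $y$ a uniform sign, so that $\theta^*=0$. Fix
$\delta$, and fix $\npub$ so large that the threshold defining $\calC$ is at most
$1/2$. With probability $2^{-\npub}$ all public labels are $+1$, and then
$\calC\subseteq[1/2,1]$. The expected excess risk is therefore at least
$2^{-\npub}/8$ for all step sizes, whereas the right side of~\eqref{eq:orig} tends
to zero as $\npriv\to\infty$, even with extra logarithmic factors.

To compare the two bounds, consider the example of~\cite{Amid22} in which one
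eigenvalue is $p^{-1.5}$ and the others are $\Theta(1/p)$. There, $\chi$ falls to
about $p^2$ only when $\npub$ reaches about $p^{2.5}$. Since
$\tr(H^{-1})=\Theta(p^2)$, the bound~\eqref{eq:main} gives the same privacy term
with $O(p^{1.5}\log(p/\delta))$ public samples. It also lowers the statistical term
from $p^{1.5}/\npriv$ to $p/\npriv$.

The proof uses one lemma for each dataset. Let
$A=\frac1{\npub}\sum_{(x,y)\in\dpub}xx^\top$ be the Hessian of $\Psi$.

\begin{lem}\label{lem:pub}
With probability at least $1-2\delta$ over $\dpub$, we have $\theta^*\in\calC$ and
$\frac12H\preceq A\preceq2H$.
\end{lem}
\begin{proof}
The vectors $\nabla\ell(\theta^*;d)=(\ip{x}{\theta^*}-y)x$ have mean zero and norm
at most $1$. By Fact~\ref{fact:vec}, their average $\nabla\Psi(\theta^*)$ exceeds
the threshold defining $\calC$ with probability at most $2\delta^2\le\delta$. The
positive semidefinite matrices $H^{-1/2}xx^\top H^{-1/2}$ have mean $I$ and norm at
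most $1/\lmin$. By Fact~\ref{fact:mat}, the second claim fails with probability at
most $2pe^{-\npub\lmin/8}\le\delta$.
\end{proof}

Gradients are affine in $\theta$, so the variance of a single random matrix
controls the error of the private gradient at all points at once.

\begin{lem}\label{lem:priv}
There is a function $Z$ of $\dpriv$ with $\E Z^2\le2L^2p/\npriv$ such that
\[
\norm{g(\theta)-H(\theta-\theta^*)}_{H^{-1}}\le Z
\qquad\text{for all }\theta\in\calC_0 .
\]
\end{lem}
\begin{proof}
On $\calC_0$ we have
$\norm{\nabla\ell(\theta;d)}_2\le|\ip{x}{\theta}-y|\le2r+1\le L$, so nothing is
clipped. Define the column vectors $w=(x,\ip{x}{\theta^*}-y)$ and
$v=(\theta-\theta^*,1)$ in $\R^{p+1}$, and let $W_d=H^{-1/2}xw^\top$. Then
\[
H^{-1/2}\nabla\ell(\theta;d)=W_d\,v,\qquad \norm{v}_2\le L,\qquad
\E\norm{W_d}_F^2\le2\,\E[x^\top H^{-1}x]=2p .
\]
By~\eqref{eq:pop}, the claimed inequality holds with
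$Z=L\,\norm{\frac1{\npriv}\sum_{d\in\dpriv}(W_d-\E W_d)}_F$. The summands are
independent and centered, so $\E Z^2\le L^2\cdot2p/\npriv$.
\end{proof}

The theorem now follows from a scalar recursion.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\epsilon\le8\log(1/\delta)$. Take
\[
T=\npriv,\qquad \eta_t=\frac4{t+8}\le\frac12 .
\]
Privacy is Theorem~\ref{thm:priv}. For utility, fix both datasets, with $\dpub$ in
the event of Lemma~\ref{lem:pub}, and let $\E_b$ denote expectation over the noise.
Put $u_t=\theta_t-\theta^*$ and $a_t=\E_b\norm{u_t}_A^2$.

\emph{One step.} By~\eqref{eq:proj} and $\theta^*\in\calC$, we have
$\norm{u_{t+1}}_A\le\norm{u_t-\eta_tA^{-1}(g_t+b_t)}_A$. Square this and take
expectations. The noise $b_t$ is centered and independent of $(u_t,g_t)$. Using
$A^{-1}\preceq2H^{-1}$ and $2\eta_t^2\le\eta_t$, we get
\[
a_{t+1}\le a_t+\eta_t\,\E_b\Big[\norm{g_t}_{H^{-1}}^2-2\ip{g_t}{u_t}\Big]
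+2\eta_t^2\sigma^2\tr(H^{-1}).
\]
The bracket equals $\norm{g_t-Hu_t}_{H^{-1}}^2-\norm{u_t}_H^2$. By
Lemma~\ref{lem:priv} and $A\preceq2H$, this is at most
$Z^2-\frac12\norm{u_t}_A^2$. Hence
\begin{equation}\label{eq:rec}
a_{t+1}\le\left(1-\frac{\eta_t}2\right)a_t+\eta_tZ^2
+2\eta_t^2\sigma^2\tr(H^{-1}).
\end{equation}

\emph{Induction.} Let $K=8L^2+32\sigma^2\tr(H^{-1})$. We claim that
$a_t\le2Z^2+K/(t+8)$. For $t=0$ this holds because $A\preceq I$ gives
$a_0\le4r^2\le L^2$. If it holds for $t$, then~\eqref{eq:rec} gives, with $s=t+8$,
\[
a_{t+1}\le\left(1-\frac2s\right)\left(2Z^2+\frac Ks\right)
+\frac{4Z^2}s+\frac K{s^2}
=2Z^2+\frac{K(s-1)}{s^2}\le2Z^2+\frac K{s+1}.
\]

\emph{Averaging.} By~\eqref{eq:pop} and $H\preceq2A$, the excess risk is at most
$\norm{\tpriv-\theta^*}_A^2$. The triangle inequality for the root-mean-square
norm, together with $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$, gives
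\begin{equation}\label{eq:avg}
\E_b\norm{\tpriv-\theta^*}_A^2
\le\Big(\frac1T\sum_{t=1}^T\sqrt{a_t}\Big)^2
\le\Big(\sqrt2\,Z+2\sqrt{K/\npriv}\Big)^2
\le4Z^2+\frac{8K}{\npriv}.
\end{equation}
Outside the event of Lemma~\ref{lem:pub}, the excess risk is at most
$2r^2\le L^2/2$, since $\tpriv\in\calC_0$ and $H\preceq I$. Averaging over the
datasets and substituting $\sigma^2$, we obtain
\[
\E[\calL(\tpriv)-\calL(\theta^*)]\le L^2\left(
\frac{2048\tr(H^{-1})\log(1/\delta)}{\epsilon^2\npriv^2}
+\frac{8p+64}{\npriv}+\delta\right),
\]
which is~\eqref{eq:main}.

\emph{Large $\epsilon$.} If $\epsilon>\epsilon_0:=8\log(1/\delta)$, we reduce to
$\epsilon_0$ by appending idle steps. Take
$T=\lceil\npriv\epsilon^2/\epsilon_0^2\rceil$, keep $\eta_t$ as above for
$t<\npriv$, and set $\eta_t=0$ afterwards. Then $\sigma^2$ is between one and two
times its value in the run with parameter $\epsilon_0$ and $\npriv$ steps. The idle
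steps do not depend on $\dpriv$ except through $\theta_{\npriv}$, so
Theorem~\ref{thm:priv} gives $(\epsilon_0,\delta)$-DP. On the event of
Lemma~\ref{lem:pub} they repeat $\theta_{\npriv}$, for which
$\sqrt{a_{\npriv}}\le\sqrt2\,Z+\sqrt{K/\npriv}$, so~\eqref{eq:avg} still holds.
This proves~\eqref{eq:main} with $\epsilon_0$ in place of $\epsilon$. Its first
term is then at most $p/(\lmin\npriv^2)\le p/\npriv$, so~\eqref{eq:main} holds for
$\epsilon$ too.

\emph{From~\eqref{eq:main} to~\eqref{eq:orig}.} For each $i$,
\[
\max\left\{\frac1{\lmin},\,\lmax\npub\right\}
\min\left\{1,\frac{\log(1/\delta)}{\lambda_i^2\npub}\right\}
\ge\min\left\{\frac1{\lmin},\frac{\lmax\log(1/\delta)}{\lambda_i^2}\right\}
\ge\frac1{\lambda_i}.
\]
Summing gives $\tr(H^{-1})\le\chi$. Finally,
$p\lmin\le\tr(H)=\E\norm{x}_2^2\le1$, so $p/\npriv\le1/(\lmin\npriv)$.
\end{proof}

\mypar{The role of the public data} The recursion uses only that $\calC$ is closed
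and convex, with $\theta_0,\theta^*\in\calC\subseteq\calC_0$. The same bounds
therefore hold with $\calC=\calC_0$ and $\theta_0=0$. In that variant the public
data enter only through $A$, so they need not be labeled.

\begin{thebibliography}{99}

\bibitem{AS20} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased
gradients. arXiv:2008.00051, 2020.

\bibitem{Amid22} E.~Amid, A.~Ganesh, R.~Mathews, S.~Ramaswamy, S.~Song, T.~Steinke,
V.~M. Suriyakumar, O.~Thakkar, and A.~Thakurta. Public data-assisted mirror descent
for private model training. In \emph{ICML}, PMLR 162:517--535, 2022.
arXiv:2112.00193.

\bibitem{BWY17} S.~Balakrishnan, M.~J. Wainwright, and B.~Yu. Statistical
guarantees for the EM algorithm: From population to sample-based analysis.
\emph{Annals of Statistics}, 45(1):77--120, 2017.

\bibitem{BST14} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk
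minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

\bibitem{Brown24} G.~Brown, K.~Dvijotham, G.~Evans, D.~Liu, A.~Smith, and
A.~Thakurta. Private gradient descent for linear regression: Tighter error bounds
and instance-specific uncertainty estimation. In \emph{ICML}, 2024.
arXiv:2402.13531.

\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy:
Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem{CZ25} Z.~Cao and H.~Zhang. Enhancing differentially private linear
regression via public second-moment. arXiv:2508.18037, 2025.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to
sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{FSS18} D.~J. Foster, A.~Sekhari, and K.~Sridharan. Uniform convergence of
gradients for non-convex learning and optimization. In \emph{NeurIPS}, 2018.
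arXiv:1810.11059.

\bibitem{LSB12} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to
obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient
method. arXiv:1212.2002, 2012.

\bibitem{Lev26} O.~Lev, M.~Shenfeld, V.~Srinivasan, K.~Ligett, and A.~C. Wilson.
Near-optimal private linear regression via iterative Hessian mixing.
arXiv:2601.07545, 2026.

\bibitem{LZRS22} T.~Li, M.~Zaheer, S.~J. Reddi, and V.~Smith. Private adaptive
optimization with side information. In \emph{ICML}, 2022. arXiv:2202.05963.

\bibitem{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust
stochastic approximation approach to stochastic programming. \emph{SIAM Journal on
Optimization}, 19(4):1574--1609, 2009.

\bibitem{Pinelis94} I.~Pinelis. Optimum bounds for the distributions of martingales
in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706, 1994.

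\bibitem{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent
optimal for strongly convex stochastic optimization. In \emph{ICML}, 2012.

\bibitem{SMR21} B.~Stankewitz, N.~M\"ucke, and L.~Rosasco. From inexact
optimization to learning via gradient concentration. arXiv:2106.05397, 2021.

\bibitem{TTZ14} K.~Talwar, A.~Thakurta, and L.~Zhang. Private empirical risk
minimization beyond the worst case: The effect of the constraint set geometry.
arXiv:1411.5417, 2014.

\bibitem{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{VTJ22} P.~Varshney, A.~Thakurta, and P.~Jain. (Nearly) optimal private
linear regression via adaptive clipping. arXiv:2207.04686, 2022.

\end{thebibliography}

\appendix
\section{Notation Reference}
\label{sec:notation}

\begin{center}
\begin{tabular}{|c|l|}
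\hline
$H$, $\lambda_i$ & Population Hessian (written $\bar H$ in~\cite{Amid22}) and its
eigenvalues\\ \hline
$\Psi$, $A$ & Public loss and its Hessian\\ \hline
$\norm{v}_M$, $\norm{W}_F$ & $(v^\top Mv)^{1/2}$ and the Frobenius norm\\ \hline
$\calC_0$, $\calC$ & Ball of radius $r$ and the constraint set inside it\\ \hline
$g_t$, $b_t$ & Private gradient and Gaussian noise at step $t$\\ \hline
$L$, $\sigma^2$ & Clipping norm and noise variance per coordinate\\ \hline
$Z$ & Uniform bound on the error of the private gradient\\ \hline
$u_t$, $a_t$ & $\theta_t-\theta^*$ and its mean squared $A$-norm given the data\\
\hline
\end{tabular}
\end{center}

\end{document}
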